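# Determinantal Limit Laws for the Action Gap in Mean Field Game and Control Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-timescale Q-learning algorithms of Angiuli, Fouque, Laurière and Zhang use soft-min policies with parameter $\phi$, and their analysis assumes that the action gap $\delta(\phi)$ stays away from zero. We ask how often it does, and where the ties occur when it does not. For models with many states and independently perturbed costs, we compute the limiting expected number of solutions with any prescribed set of randomizing states. Under a sign condition, satisfied by monotone games with average cost, the equilibrium is unique with high probability and its randomizing states converge to a determinantal point process. The gap condition then holds with limiting probability $1/\det(I+L)$, where $-L$ is the linearized best response, and we obtain the whole limit law of $\phi\delta(\phi)$. For the control algorithm, the solutions converge to the Nash equilibrium, and the additional populations change only the diagonal of the determinants.

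## 1 Introduction

Reinforcement learning for mean field games (MFG) and mean field control (MFC) has to learn a value function and a population distribution together. With finitely many actions, the greedy policy is a discontinuous function of the Q-table. It is therefore often replaced by the soft-min policy $\pi(a|x)\propto e^{-\phi Q(x,a)}$ with $\phi$ large.

Angiuli, Fouque, Laurière and Zhang [3] analyze two such algorithms, which originate in [2]. The MFG algorithm tracks one population, and the MFC algorithm tracks one for each state-action pair. In both cases the smoothing error is bounded by a multiple of $e^{-\phi\delta(\phi)}$. Here $\delta(\phi)$ is the smallest excess of a non-minimal entry of the limiting Q-table over the minimum of its row. The main results [3, Theorems 3.15 and 4.14] assume
$$\liminf_{\phi\to\infty}\delta(\phi)>0. \tag{1.1}$$
For a single agent, a random perturbation of the costs removes all ties between actions. A population, however, can adjust so as to create ties, and perturbing the costs need not give (1.1).

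In this paper we find the law of these ties. We take $N$ states, a smooth interaction through the costs and the transitions, and independent shocks on the costs. Under a sign condition, the number of states at which the MFG equilibrium randomizes stays of order one as $N\to\infty$. These states form a determinantal process, and the mixing probabilities are independent and uniform. The exponent $\Delta_N=\lim_{\phi\to\infty}\phi\delta(\phi)$ of the error bound satisfies
$$\mathbb P(\Delta_N>u)\to\frac{\det\big(I+\frac{2}{1+e^u}L\big)}{\det(I+L)}\quad(u\ge0),\qquad \mathbb P(\Delta_N=\infty)\to\frac1{\det(I+L)}, \tag{1.2}$$
for an explicit integral operator $L$. When $\Delta_N$ is finite, the smoothing error is at least of order $1/\phi$. Without the sign condition, we obtain the corresponding formulas for expected numbers of equilibria.

The proof needs no fluctuation theory. A Kac–Rice formula gives the expected number of solutions of each type up to one common unknown factor. The indices of the solutions sum to one, and this determines the factor.

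**Related works.** The bound on the soft-min in terms of an action gap comes from [12]. The algorithms of [2, 3] are studied further in [1, 4, 9]. Finite mean field games need not have pure equilibria [7], but we know of no earlier result on the law of their randomizing states.

Counting equilibria of random games is a classical subject [10]. Integral formulas are used for this purpose in [15], and the index theorem is used to compare pure and mixed equilibria in [11]. Large anonymous games are studied in [6, 16]. Our additive shocks are those of dynamic discrete choice [19].

The closest results are due to Rosinberg, Tarjus and Pérez-Reche [18], for the mean field random-field Ising model, and to Nutz, San Martin and Tan [17], for a stopping game. Both count pure equilibria for a binary choice with a scalar interaction, and find a limiting mean of the form $e^{-\alpha}/|1-\alpha|$. For $\alpha<1$, this is the rank-one form of the pure count in Theorem 4.2. We treat controlled dynamics and interactions of infinite rank, and we describe the mixed solutions as well. For determinantal processes we refer to [5, 14].

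**Structure of the paper.** Section 2 sets up the model. Sections 3 and 4 treat the MFG and MFC algorithms, with main results in Theorems 3.7 and 4.3. Section 5 gives two examples and Section 6 concludes. The appendices contain a law of large numbers and the monotone case.

## 2 Presentation of the Model and the Equations

**Notations.** Let $\mathcal X$ be a compact metric space, $\mathcal P$ its set of probability measures with the weak topology, and $\lambda\in\mathcal P$. The action set $\mathcal A$ is finite and ordered, with $|\mathcal A|\ge2$. The norm $\|\cdot\|$ on measures is the $L^1$ (total variation) norm.

A continuous function $\Phi$ of $\mu\in\mathcal P$, and possibly of states and actions, is called $C^1$ if
$$\Phi(\mu')-\Phi(\mu)=\int_0^1D\Phi(\mu+u(\mu'-\mu))[\mu'-\mu]\,du,\qquad D\Phi(\mu)[\zeta]=\int\Phi'(\mu,z)\,\zeta(dz),$$
with $\Phi'$ jointly continuous in all variables. The measure $\zeta$ always has total mass zero.

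The data are a cost $f(x,a,\mu)$, a transition density $p(y|x,a,\mu)$ with respect to $\lambda$, and a discount factor $\gamma\in(0,1]$.

**Assumption 2.1.** The functions $f$ and $p$ are $C^1$, and $\int|Dp(y|x,a,\mu)[\zeta]|\,\lambda(dy)\le L_p\|\zeta\|$ with $L_p<p_{\min}:=\min p$.

This is the contraction condition of [3, Assumption 3.6], written for densities.

**Assumption 2.2.** The shocks $\varepsilon_{ia}$ are i.i.d. with density $h$ and tail $T(z)=\mathbb P(\varepsilon>z)>0$. The hazard rate $r=h/T$ is continuous. For some $k\in[1,2]$ we have $r(z)\le C(1+|z|^{k-1})$, and $|\varepsilon|^k$ has a finite exponential moment of some positive order.

Gaussian, logistic and Laplace shocks of any scale are allowed. Throughout, $N$ is large and constants $C$ do not depend on $N$.

**Finite models.** Take points $x_1,\dots,x_N\in\mathcal X$, depending on $N$ and not necessarily distinct, whose empirical measure $\lambda_N$ tends to $\lambda$. The state space is $\{1,\dots,N\}$, and a distribution on it enters $f$ and $p$ through its image on $\mathcal X$. Action $a$ at state $i$ costs $f(x_i,a,\mu)+\varepsilon_{ia}$. It leads to $j$ with probability $p_N(x_j|x_i,a,\mu)/N$, where $p_N=p/\int p\,d\lambda_N$. The shocks are drawn once and are part of the model.

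The functions $p_N$ and $Dp_N[\zeta]$, $\|\zeta\|\le1$, converge uniformly to $p$ and $Dp[\zeta]$. For a policy $\pi$, the one-step map on distributions is therefore a contraction with constant $1-p_{\min}+L_p+o(1)$, as in the proof of [3, Proposition 3.3]. Its fixed point is $\mu^\pi=\varrho^\pi\lambda_N$, where
$$\varrho^\pi(y)=\frac1N\sum_{j,c}\varrho^\pi(x_j)\,\pi(c|j)\,p_N(y|x_j,c,\mu^\pi). \tag{2.1}$$
The functions $\varrho^\pi$ are uniformly bounded and equicontinuous. By the contraction property, changing $\pi$ at one state moves $\mu^\pi$ by at most $C/N$. By the implicit function theorem, $\pi\mapsto\mu^\pi$ is $C^1$ on a neighborhood of the set $\Pi$ of policies in its affine hull.

**The two algorithms.** In the MFG case put $\mu^\pi_{ia}=\mu^\pi$. In the MFC case, let $\mu^\pi_{ia}$ be the invariant distribution of the policy that plays $a$ at $i$ and follows $\pi$ elsewhere. Set $q_N=\gamma(p_N-p_{\min}/2)$ and $q=\gamma(p-p_{\min}/2)$. These kernels are nonnegative and have the same mass, which is less than one. Consider
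$$Q(i,a)=\varepsilon_{ia}+f(x_i,a,\mu^\pi_{ia})+\frac1N\sum_jq_N(x_j|x_i,a,\mu^\pi_{ia})\min_cQ(j,c). \tag{2.2}$$
For $\gamma<1$, using $q_N$ in place of $\gamma p_N$ only shifts $Q$ by a constant. For $\gamma=1$, (2.2) is the average-cost equation.

A *rest point* is a pair $(\pi_\phi,Q_\phi)$ satisfying (2.2) with $\pi_\phi=\text{soft-min}_\phi Q_\phi$. Rest points exist by Brouwer's theorem. Under the stability assumptions of [3], they are the limits of the idealized algorithms [3, Theorems 3.9 and 4.11]. We take any family of rest points and let $\delta(\phi)$ be the action gap of $Q_\phi$.

A *solution* is a policy $\pi$ such that each $\pi(\cdot|i)$ is supported on the minimizers of $Q(i,\cdot)$, with $Q$ given by (2.2). In the MFG case, the solutions are the Nash equilibria. In the MFC case, the pure solutions are those of the McKean–Vlasov Bellman equation of [2, 3]. By continuity, every limit point of $\pi_\phi$ as $\phi\to\infty$ is a solution.

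**The limit game.** Let $H(w)=\mathbb E\min_a(w_a+\varepsilon_a)$. For $\nu\in\mathcal P$, let $W_\nu$ be the unique continuous solution of
$$W_\nu(x,a)=f(x,a,\nu)+\int q(y|x,a,\nu)\,H(W_\nu(y,\cdot))\,\lambda(dy). \tag{2.3}$$
Let $\pi_\nu(a|x)$ be the probability that $a$ minimizes $W_\nu(x,a)+\varepsilon_a$. An equilibrium of the limit game is a measure $\nu$ with
$$\nu(dy)=\lambda(dy)\int\sum_a\pi_\nu(a|x)\,p(y|x,a,\nu)\,\nu(dx). \tag{2.4}$$
One exists by Schauder's theorem.

**Assumption 2.3.** The limit game has a unique equilibrium $\mu^*=\varrho\lambda$.

Assumptions 2.1–2.3 are in force in Sections 3 and 4. We write $W=W_{\mu^*}$, $\pi^*=\pi_{\mu^*}$ and $V=H(W)$. We take $\varrho$ to be the continuous density given by (2.4), and we omit the argument $\mu^*$ from $f$, $p$ and $q$.

**Linearization.** A *tie* is a point $\omega=(x,a,b)$ of $\mathcal E=\{(x,a,b):a<b\}$. We give $\mathcal E$ the finite measure $\sigma=\kappa_{ab}(x)\lambda(dx)$, where
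$$\kappa_{ab}(x)=\kappa_{ba}(x)=\int h(z-W(x,a))\,h(z-W(x,b))\prod_{c\ne a,b}T(z-W(x,c))\,dz .$$

Switching from $a$ to $b$ at $x$ changes the population density at a rate $v_\omega$. This is the continuous function with $\int v_\omega\,d\lambda=0$ and
$$v_\omega(y)=\varrho(x)\big[p(y|x,b)-p(y|x,a)\big]+\int\sum_c\pi^*(c|z)\Big(p(y|z,c)v_\omega(z)+\varrho(z)Dp(y|z,c)[v_\omega\lambda]\Big)\lambda(dz). \tag{2.5}$$
It exists and is unique because the linear part contracts mean-zero functions in $L^1(\lambda)$. Its direct effect $R_\omega$ and its total effect $U_\omega$ on the Q-table are given by
$$R_\omega(z,c)=Df(z,c)[v_\omega\lambda]+\int Dq(y|z,c)[v_\omega\lambda]\,V(y)\,\lambda(dy),$$
$$U_\omega(z,c)=R_\omega(z,c)+\int q(y|z,c)\sum_{c'}\pi^*(c'|y)\,U_\omega(y,c')\,\lambda(dy).$$
For $\omega=(x,a,b)$, define
$$L(\omega,\omega')=U_{\omega'}(x,b)-U_{\omega'}(x,a),\qquad d(\omega)=R_\omega(x,b)-R_\omega(x,a),\qquad\tau=\int d(\omega)\,\sigma(d\omega).$$
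The functions $L$ and $d$ are continuous. The number $L(\omega,\omega')$ measures how much a switch at $\omega'$ discourages a switch at $\omega$.

For a function $G$ of finite multisets $\{(\omega_l,t_l)\}_{l\le s}$ in $\mathcal E\times[0,1]$, put
$$\mathcal I[G]=\sum_{s\ge0}\frac1{s!}\int G\ \prod_{l\le s}\sigma(d\omega_l)\,dt_l .$$
Let $L_{\boldsymbol\omega}$ be the matrix $(L(\omega_l,\omega_m))_{l,m\le s}$, with empty determinants equal to $1$. The Fredholm determinant is $\det(I+zL)=\mathcal I[z^s\det L_{\boldsymbol\omega}]$. The series converges absolutely by Hadamard's inequality.

A policy is *simple* if it uses at most two actions at each state. Its *mixing set* $\mathcal M(\pi)$ then contains one point $((x_i,a,b),\pi(b|i))$ for each state $i$ that uses two actions $a<b$. A *test function* is a bounded function of finite multisets that is continuous on those of each given size.

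## 3 Mean Field Game

Sections 3.1 and 3.2 are written so as to cover the MFC case too.

### 3.1 An exact counting formula

We describe a solution by its *configuration* $(\alpha,\xi,S,t)$:

- $\alpha_i$ is the smallest action used at $i$, and $\xi_i=\varepsilon_{i\alpha_i}$;
- $S$ is the set of other pairs $(i,b)$ in use, and $t_{ib}=\pi(b|i)$ for $(i,b)\in S$.

Given $\alpha$ and $S$, the vector $t$ ranges over the open set where $t_{ib}>0$ and $\sum_bt_{ib}<1$. We write $\pi_t$ for the corresponding policy, so that $\pi_0=\alpha$.

For any $(\alpha,\xi)$ and any populations $(\nu_{ia})$, define $w$ and $\eta$ by
$$w(i,a)=f(x_i,a,\nu_{ia})+\frac1N\sum_jq_N(x_j|x_i,a,\nu_{ia})\big(\xi_j+w(j,\alpha_j)\big),\qquad\eta_{ib}=\xi_i+w(i,\alpha_i)-w(i,b). \tag{3.1}$$
We write $\eta(t)$ when $\nu_{ia}=\mu^{\pi_t}_{ia}$, and $\eta^\nu$ when $\nu_{ia}\equiv\nu$. The policy $\alpha$ is greedy in (2.2) exactly when it is greedy for $\varepsilon+w$, and then $Q=\varepsilon+w$. Hence $\pi_t$ is a solution if and only if
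$$\varepsilon_{ib}=\eta_{ib}(t)\ \text{ for }(i,b)\in S,\qquad\varepsilon_{ib}\ge\eta_{ib}(t)\ \text{ for the other pairs with }b\ne\alpha_i. \tag{3.2}$$
The thresholds $\eta$ depend on the shocks only through $\xi$. Put $\Lambda=1+\frac1N\sum_i|\xi_i|$ and
$$K_N=-N\,\partial_t\eta_S(t),\qquad B(t)=\prod_{j}\prod_{c\ne\alpha_j}T(\eta_{jc}(t)),\qquad J(t)=|\det K_N|\prod_{(i,b)\in S}\frac{r(\eta_{ib}(t))}N .$$

**Proposition 3.1.** *There is a constant $C_0$ such that $|\eta_{jc}-\xi_j|\le C_0\Lambda$ for all populations, and $|\partial_{t_{ib}}\eta_{jc}(t)|\le C_0\Lambda/N$. If $\bar r_j$ is the supremum of $r$ within distance $C_0\Lambda$ of $\xi_j$, then*
$$\sum_j\bar r_j\le CN\Lambda^{k-1},\qquad\sum_{|S|=s}\int J(t)\,dt\le\frac{(C\Lambda^k)^s\,s^{s/2}}{s!}. \tag{3.3}$$

*Proof.* The kernel $q_N$ is bounded and its mass is a constant less than one, so $|w|\le C\Lambda$.

Let a dot denote $N\partial_{t_{ib}}$. Differentiating (2.1), with coefficients evaluated at $\mu^\pi$, gives
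$$\dot\varrho(y)=\varrho^\pi(x_i)\big[p_N(y|x_i,b)-p_N(y|x_i,\alpha_i)\big]+\frac1N\sum_{j,c}\pi(c|j)\Big(p_N(y|x_j,c)\dot\varrho(x_j)+\varrho^\pi(x_j)Dp_N(y|x_j,c)[\dot\varrho\lambda_N]\Big). \tag{3.4}$$
Since $\int\dot\varrho\,d\lambda_N=0$, the contraction property bounds $\dot\varrho$ in $L^1(\lambda_N)$. By (3.4), these functions are then uniformly bounded and equicontinuous. In the MFC case, the same equation holds for the modified policy defining $\nu_{jc}$ if $j\ne i$, while $\dot\nu_{ic}=0$. In all cases $\|\dot\nu_{jc}\|\le C$.

Differentiating (3.1) gives
$$\dot w(j,c)=R^N(j,c)+\frac1N\sum_lq_N(x_l|x_j,c,\nu_{jc})\,\dot w(l,\alpha_l), \tag{3.5}$$
where
$$R^N(j,c)=Df(x_j,c,\nu_{jc})[\dot\nu_{jc}]+\frac1N\sum_lDq_N(x_l|x_j,c,\nu_{jc})[\dot\nu_{jc}]\,\big(\xi_l+w(l,\alpha_l)\big).$$
Hence $|\dot w|\le C\Lambda$.

We have $\bar r_j\le C(\Lambda+|\xi_j|)^{k-1}$, and concavity gives the first bound in (3.3). For the second, Hadamard's inequality gives $|\det K_N|\le(C_0\Lambda)^ss^{s/2}$. The sum over $S$ of the remaining product is at most $(|\mathcal A|\sum_j\bar r_j/N)^s/s!$. ∎

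Let $\Xi_N$ be the measure on configurations with density $\prod_ih(\xi_i)\,B(t)\,J(t)$, with respect to counting measure in $(\alpha,S)$ and Lebesgue measure in $(\xi,t)$.

**Proposition 3.2.** *The expected number of solutions with configuration in a given Borel set is the $\Xi_N$-measure of that set. Almost surely there are finitely many solutions, each has $\det K_N\ne0$ and strict inequalities in (3.2), and*
$$\sum_{\text{solutions}}\operatorname{sign}\det K_N=1. \tag{3.6}$$

*Proof.* Fix $\alpha$, $S$ and all shocks outside $S$. The area formula [8, Theorem 3.2.5] for the $C^1$ map $t\mapsto\eta_S(t)$ states that, for Borel $g\ge0$,
$$\int\sum_{t:\,\eta_S(t)=z}g(t)\prod_Sh(z_{ib})\,dz=\int g(t)\prod_Sh(\eta_{ib}(t))\,|\det\partial_t\eta_S|\,dt .$$
Include in $g$ the indicator of the inequalities in (3.2), integrate the other shocks, and use $h=rT$. This gives $\Xi_N$. If $g$ also requires $\det K_N=0$, or equality in one of the inequalities, the result is zero.

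For (3.6), let $Q^\pi$ solve (2.2) with $\min_cQ(j,c)$ replaced by $\sum_c\pi(c|j)Q(j,c)$. The map $\pi\mapsto Q^\pi$ is $C^1$ near $\Pi$, and we extend it continuously to the affine hull. The solutions are the fixed points of $\Gamma(\pi)=\operatorname{Proj}_\Pi(\pi-Q^\pi)$. Since $\Gamma$ is bounded, $\mathrm{id}-\Gamma$ has Brouwer degree one on a large ball.

Consider a solution with strict inequalities. Near $\pi-Q^\pi$, the projection onto $\Pi$ agrees with the orthogonal projection onto the affine hull of the face $\{\pi_t\}$. The derivative of $\mathrm{id}-\Gamma$ is therefore block triangular. Its determinant has the sign of $\det\partial_tG$, where
$$G_{ib}=Q^{\pi_t}(i,b)-Q^{\pi_t}(i,\alpha_i),\qquad(i,b)\in S.$$

For fixed $t$ and $\xi$, the vector $G$ is affine in $\varepsilon_S$, and it vanishes exactly when $\varepsilon_S=\eta_S(t)$. Thus $G=M(t)(\varepsilon_S-\eta_S(t))$ with $M(t)$ invertible. The same holds with $q_N$ replaced by $uq_N$ for $u\in[0,1]$, and $M=I$ when $u=0$. Hence $\det M>0$.

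At a solution, $\partial_tG=MK_N/N$. So every solution is a nondegenerate zero of $\mathrm{id}-\Gamma$ with index $\operatorname{sign}\det K_N$. This proves finiteness and (3.6). ∎

### 3.2 Localization

Let $m(\alpha,\xi)=\frac1N\sum_i\delta_{(x_i,\alpha_i,\xi_i)}$, and let $\mathcal W$ be the 1-Wasserstein distance. Let $m_\nu$ be the law of $(x,a,\varepsilon_a)$ when $x\sim\lambda$ and $a$ minimizes $W_\nu(x,a)+\varepsilon_a$.

If the population is frozen at $\nu$, the finite model has almost surely a unique greedy policy $\alpha$. By the argument for (3.2), the law $\mathbb P_\nu$ of $(\alpha,\xi)$ has density $\prod_ih(\xi_i)\prod_{j,\,c\ne\alpha_j}T(\eta^\nu_{jc})$. Lemma A.1 shows that $\mathbb P_\nu(\mathcal W(m,m_\nu)>\beta)$ is exponentially small in $N$ for each $\beta>0$.

**Proposition 3.3.** *For every $\beta>0$ and every neighborhood $\mathcal O$ of $\mu^*$,*
$$\Xi_N\big(\mathcal W(m,m_{\mu^*})>\beta\ \text{ or }\ \mu^{\pi_t}\notin\mathcal O\big)\to0 .$$

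*Proof.* Fix $\nu\in\mathcal P$ and a small $\vartheta>0$. The constants $C$ below do not depend on $\vartheta$. By (3.1) and uniform continuity, $\nu$ has a neighborhood $\mathcal O_\nu$ such that, for large $N$, the condition $\mu^{\pi_t}\in\mathcal O_\nu$ implies $|\eta_{jc}(t)-\eta_{jc}^\nu|\le\vartheta\Lambda$ for all $j,c$. Since $(\log T)'=-r$, (3.3) then gives
$$B(t)\le e^{C\vartheta N\Lambda^k}\prod_{j,\,c\ne\alpha_j}T(\eta^\nu_{jc}).$$
Also $\Lambda^{ks}\le(|\mathcal A|/\vartheta)^se^{\vartheta N\Lambda^k}$, because $s\le N|\mathcal A|$. For any Borel set $E$ of pairs $(\alpha,\xi)$, it follows that
$$\Xi_N\big(\mu^{\pi_t}\in\mathcal O_\nu,\ (\alpha,\xi)\in E,\ |S|\ge s_0\big)\le\mathbb E_\nu\big[e^{C\vartheta N\Lambda^k};E\big]\sum_{s\ge s_0}\frac{(C/\vartheta)^ss^{s/2}}{s!}.$$
We have $N\Lambda^k\le C\sum_{i,a}(1+|\varepsilon_{ia}|^k)$. By Assumption 2.2 and the Cauchy–Schwarz inequality, the expectation is at most $e^{C\vartheta N}\mathbb P_\nu(E)^{1/2}$.

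We use this bound twice. For $E=\{\mathcal W(m,m_\nu)>\beta\}$ and $s_0=0$, it tends to zero if $\vartheta$ is small enough. For unrestricted $(\alpha,\xi)$ and $s_0=\beta N$, it tends to zero because the series is superexponentially small. Thus for every $\nu$ and $\beta$ there is a neighborhood $\mathcal O_\nu$ with
$$\Xi_N\Big(\{\mu^{\pi_t}\in\mathcal O_\nu\}\cap\{\mathcal W(m,m_\nu)>\beta\text{ or }|S|>\beta N\}\Big)\to0. \tag{3.7}$$

Suppose that $\mu^{\pi_t}\to\nu$, $m\to m_\nu$ and $|S|/N\to0$ along some sequence of configurations. By the Arzelà–Ascoli theorem we can pass to the limit in (2.1). We obtain (2.4), so $\nu=\mu^*$.

Consequently, if $\nu\ne\mu^*$ and $\beta$ and $\mathcal O_\nu$ are small enough, the first event in (3.7) implies the second for large $N$. Then $\Xi_N(\mu^{\pi_t}\in\mathcal O_\nu)\to0$. By compactness of $\mathcal P$, the mass outside any neighborhood of $\mu^*$ tends to zero. Applying (3.7) at $\mu^*$ completes the proof. ∎

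Choose $\beta_N\to0$ so slowly that $\Xi_N(\mathcal W(m,m_{\mu^*})>\beta_N)\to0$. Call $(\alpha,\xi)$ *typical* if $\mathcal W(m,m_{\mu^*})\le\beta_N$.

### 3.3 Limit law of the equilibria

We now compare each mixed configuration with the pure one that has the same $(\alpha,\xi)$.

**Proposition 3.4.** *In the MFG case, let $\psi$ be a test function. Uniformly over typical $(\alpha,\xi)$,*
$$\sum_{S:\ \pi_t\text{ simple}}\int\psi(\mathcal M(\pi_t))\,\frac{B(t)}{B(0)}\,J(t)\,dt\ \to\ \mathcal I\big[\psi\,|\det L_{\boldsymbol\omega}|\big]. \tag{3.8}$$
*With $\operatorname{sign}\det K_N$ in place of $\psi$, the limit is $\mathcal I[\det L_{\boldsymbol\omega}]$. The sum of $\int B(t)B(0)^{-1}J(t)\,dt$ over the remaining $S$ tends to zero.*

*Proof.* It suffices to consider an arbitrary sequence of typical pairs. Along it, $\Lambda$ is bounded and the empirical laws of $\xi$ are uniformly integrable. In particular, $\max_i|\xi_i|=o(N)$.

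*Step 1: reduction to fixed size.* If $|S|=s$, Proposition 3.1 gives $|\eta_{jc}(t)-\eta_{jc}(0)|\le Cs/N$, and hence $B(t)/B(0)\le e^{Cs}$. The terms of size $s$ therefore total at most $C^ss^{s/2}/s!$, which is summable. So we may fix $s$. The sets $S$ that contain two pairs at the same state contribute at most $C_sN^{-2}\sum_i(1+|\xi_i|)^2$, which tends to zero.

*Step 2: convergence of the coefficients.* The errors below are uniform in $S$, $t$, $j$ and $c$, since the arguments apply along any sequence of such choices.

We have $\frac1N\sum_j\pi_t(c|j)\delta_{x_j}\to\pi^*(c|\cdot)\lambda$. By (2.1), any limit point of $\varrho^{\pi_t}$ is the density of a fixed point of the one-step map of $\pi^*$. That map is a contraction, so $\varrho^{\pi_t}\to\varrho$ uniformly.

Under $m_{\mu^*}$, the conditional mean of $\xi+W(x,a)$ given $x$ is $V(x)$. Hence $W$ solves the equation for $w$ in (3.1) up to $o(1)$, and
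$$w(j,c)=W(x_j,c)+o(1),\qquad\eta_{jc}(t)=\eta^*_{jc}+o(1),\qquad\eta^*_{jc}:=\xi_j+W(x_j,\alpha_j)-W(x_j,c).$$

Let $(i,b)\in S$ and $\omega=(x_i,\alpha_i,b)$. Along subsequences on which $\omega$ and $\dot\varrho$ converge, (3.4) becomes (2.5). So $\dot\varrho=v_\omega+o(1)$, and $R^N(j,c)=R_\omega(x_j,c)+o(1)$. Then $U_\omega$ solves (3.5) up to $o(1)$, which gives
$$-N\partial_{t_{ib}}\eta_{jc}=U_\omega(x_j,c)-U_\omega(x_j,\alpha_j)+o(1). \tag{3.9}$$
In particular, $K_N=L_{\boldsymbol\omega}+o(1)$.

*Step 3: the density of ties.* The function $r$ is continuous and grows at most linearly. By uniform integrability, for any $u_N\to0$,
$$\frac1N\sum_{j,c}\ \sup_{|z|\le u_N}|r(\eta^*_{jc}+z)-r(\eta^*_{jc})|\to0 .$$
We may therefore replace $r(\eta_{jc}(t))$ by $r(\eta^*_{jc})$ in all normalized sums.

The measure $m_{\mu^*}$ has density $h(\xi)\prod_{c\ne a}T(\xi+W(x,a)-W(x,c))$ with respect to $\lambda(dx)\,d\xi$. Multiplication by $r$ turns one factor $T$ into $h$. Hence, weakly,
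$$\frac1N\sum_j\sum_{c\ne\alpha_j}r(\eta^*_{jc})\,\delta_{(x_j,\alpha_j,c)}\ \to\ \kappa_{ac}(x)\lambda(dx)\qquad\text{on }\{(x,a,c):a\ne c\}. \tag{3.10}$$

*Step 4: cancellation.* By (3.9) and (3.10),
$$\partial_{t_{ib}}\log B(t)=-\sum_{j,\,c\ne\alpha_j}r(\eta_{jc})\,\partial_{t_{ib}}\eta_{jc}=\sum_{a\ne c}\int\kappa_{ac}(x)\big(U_\omega(x,c)-U_\omega(x,a)\big)\lambda(dx)+o(1).$$
The error is uniform because the $U_\omega$ are equicontinuous. The last sum is zero, since $\kappa_{ac}=\kappa_{ca}$. Thus $B(t)/B(0)\to1$.

Finally, write the sum over $S$ as $1/s!$ times a sum over ordered tuples. By Step 1, tuples with a repeated state are negligible. The $s$-fold product of (3.10), restricted to $a<c$, gives both limits. ∎

**Theorem 3.5.** *We have $\det(I+L)\ge0$, and the expected number of pure equilibria tends to $1/\det(I+L)\in(0,\infty]$. If $\det(I+L)>0$, the expected number of non-simple equilibria tends to zero, and for every test function $\psi$,*
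$$\mathbb E\sum_{\text{simple equilibria }\pi}\psi(\mathcal M(\pi))\ \to\ \frac{\mathcal I\big[\psi\,|\det L_{\boldsymbol\omega}|\big]}{\det(I+L)}. \tag{3.11}$$

*Proof.* Let $Z_N$ be the $\Xi_N$-mass of the typical configurations with $S=\emptyset$. By Proposition 3.3, the expected number of pure equilibria is $Z_N+o(1)$. By Propositions 3.2–3.4, the left side of (3.11) equals
$$Z_N\big(\mathcal I[\psi|\det L_{\boldsymbol\omega}|]+o(1)\big)+o(1),$$
and the expected number of non-simple equilibria is $o(Z_N)+o(1)$. Taking expectations in (3.6) gives, in the same way,
$$1=Z_N\big(\det(I+L)+o(1)\big)+o(1).$$
Since $Z_N\ge0$, it follows that $\det(I+L)\ge0$ and $Z_N\to1/\det(I+L)$. ∎

By Theorem 3.5, the expected number of equilibria tends to one if and only if the following condition holds.

**Assumption 3.6.** For every $s$, $\det L_{\boldsymbol\omega}\ge0$ for $\sigma^{\otimes s}$-almost every $\boldsymbol\omega$.

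Appendix B verifies Assumptions 2.3 and 3.6 for monotone games with average cost, and Section 5 gives discounted examples.

Under Assumption 3.6 we have $\det(I+L)\ge1$, and $\psi\mapsto\mathcal I[\psi\det L_{\boldsymbol\omega}]/\det(I+L)$ is a probability law, which we denote by $\mathcal D_L$. It is the determinantal process known as the $L$-ensemble on $(\mathcal E,\sigma)$, with independent uniform marks $t_l$.

**Theorem 3.7.** *Under Assumption 3.6:*

1. *With probability tending to one, the equilibrium $\pi$ is unique and simple. Its mixing set converges in law to $\mathcal D_L$.*
2. *Almost surely on that event, the limit $\Delta_N=\lim_{\phi\to\infty}\phi\delta(\phi)$ exists for every family of rest points. It does not depend on the family, and its law satisfies (1.2).*
3. *If $\Delta_N=\infty$, then $\pi$ is pure and (1.1) holds. Otherwise (1.1) fails and $\liminf_{\phi\to\infty}\phi\|Q_\phi-Q\|_\infty>0$, where $Q$ is the equilibrium Q-table.*

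*Proof.* The number of equilibria is at least one by (3.6), and its mean tends to one. It therefore tends to one in $L^1$, and (3.11) gives item 1.

When the equilibrium is unique, compactness gives $(\pi_\phi,Q_\phi)\to(\pi,Q)$. By Proposition 3.2, almost surely all unused actions are strictly suboptimal and no mixing weight equals $1/2$. If $\pi$ is pure, $\delta(\phi)$ thus has a positive limit.

At a state $i$ that mixes $a<b$ with weight $t$ on $b$,
$$\phi\big(Q_\phi(i,a)-Q_\phi(i,b)\big)=\log\frac{\pi_\phi(b|i)}{\pi_\phi(a|i)}\ \to\ \log\frac t{1-t}\ne0,$$
whereas $Q(i,a)=Q(i,b)$. This proves item 3, and shows that $\Delta_N=\min_l|\log(t_l/(1-t_l))|$, with $\min\emptyset=\infty$.

For uniform $t$, the event $|\log(t/(1-t))|>u$ has probability $z=2/(1+e^u)$. Under $\mathcal D_L$, the number $s$ of points satisfies $\mathbb Ez^s=\det(I+zL)/\det(I+L)$. The events in (1.2) are continuity sets for $\mathcal D_L$, so (1.2) follows. ∎

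**Remark 3.8.** Condition (1.1) forces every limit point of $\pi_\phi$ to be uniform on its support at each state. By Proposition 3.2, such a solution is almost surely pure. So even without Assumption 3.6, (1.1) can hold only on an event of probability at most $1/\det(I+L)+o(1)$.

## 4 Mean Field Control

### 4.1 Effect of the additional populations

In the MFC case, the populations $\mu^\pi_{ic}$ used at state $i$ do not depend on $\pi(\cdot|i)$. We show that this is the only difference that survives in the limit. Put
$$K_{\boldsymbol\omega}=L_{\boldsymbol\omega}-\operatorname{diag}\big(d(\omega_1),\dots,d(\omega_s)\big).$$
Expansion in principal minors gives
$$\det K_{\boldsymbol\omega}=\sum_{A\subset\{1,\dots,s\}}\det L_{\boldsymbol\omega_A}\prod_{l\notin A}(-d(\omega_l)),\qquad\text{hence}\qquad\mathcal I[z^s\det K_{\boldsymbol\omega}]=e^{-z\tau}\det(I+zL). \tag{4.1}$$

**Proposition 4.1.** *In the MFC case, Proposition 3.4 holds with $K_{\boldsymbol\omega}$ in place of $L_{\boldsymbol\omega}$.*

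*Proof.* Steps 1 and 3 are unchanged. In Step 2, modifying $\pi_t$ at one state does not affect the limit of $\frac1N\sum_j\pi_t(c|j)\delta_{x_j}$. So all the populations $\nu_{jc}$ tend to $\mu^*$, and $w=W+o(1)$ as before.

Differentiate in $t_{ib}$. For $j\ne i$ we again have $R^N(j,c)=R_\omega(x_j,c)+o(1)$, but now $R^N(i,c)=0$. A single state has weight $O(1/N)$ in the sum in (3.5). Therefore
$$\dot w(j,c)=U_\omega(x_j,c)-\mathbf 1_{\{j=i\}}R_\omega(x_i,c)+o(1).$$
For simple policies, this gives $K_N=K_{\boldsymbol\omega}+o(1)$. In Step 4, the correction changes $\partial_{t_{ib}}\log B$ by at most $C\bar r_i/N=o(1)$. The rest of the proof is the same. ∎

### 4.2 Limit law of the solutions

**Theorem 4.2.** *In the MFC case:*

1. *For every neighborhood $\mathcal O$ of the Nash equilibrium $\mu^*$, with probability tending to one all solutions have $\mu^\pi\in\mathcal O$.*
2. *The expected number of pure solutions tends to $e^\tau/\det(I+L)$.*
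3. *If $\det(I+L)>0$, the expected number of non-simple solutions tends to zero, and for every test function $\psi$,*
$$\mathbb E\sum_{\text{simple solutions }\pi}\psi(\mathcal M(\pi))\ \to\ \frac{e^\tau\,\mathcal I\big[\psi\,|\det K_{\boldsymbol\omega}|\big]}{\det(I+L)}.$$

*Proof.* Item 1 follows from Propositions 3.2 and 3.3. For the other two, repeat the proof of Theorem 3.5 using Proposition 4.1. By (4.1), the index identity now reads $1=Z_N(e^{-\tau}\det(I+L)+o(1))+o(1)$. ∎

The sign of $d$ decides between two behaviors.

**Theorem 4.3.** *Consider the MFC case under Assumption 3.6.*

1. *Suppose that $d\le0$ on the support of $\sigma$. With probability tending to one, the solution is unique and simple. Its mixing set converges in law to the union of $\mathcal D_L$ and an independent Poisson process of intensity $-d(\omega)\,\sigma(d\omega)\,dt$. Items 2 and 3 of Theorem 3.7 hold, with (1.2) replaced by*
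$$\mathbb P(\Delta_N>u)\to e^{\tau\tanh(u/2)}\,\frac{\det\big(I+\frac2{1+e^u}L\big)}{\det(I+L)},\qquad\mathbb P(\Delta_N=\infty)\to\frac{e^\tau}{\det(I+L)} .$$
2. *Otherwise, the expected number of solutions has a limit strictly greater than one.*

*Proof.* In case 1, all terms of the expansion (4.1) are nonnegative, so the expected number of solutions tends to one. The same expansion identifies $e^\tau\det K_{\boldsymbol\omega}/\det(I+L)$ as the density of the stated union. Its size has generating function $e^{(1-z)\tau}\det(I+zL)/\det(I+L)$. We conclude as in Theorem 3.7, using $1-2/(1+e^u)=\tanh(u/2)$.

In case 2, take $\omega$ in the support of $\sigma$ with $d(\omega)>0$. At the $s$-tuple $(\omega,\dots,\omega)$,
$$\det K_{\boldsymbol\omega}=(-d(\omega))^{s-1}\big(sL(\omega,\omega)-d(\omega)\big).$$
This is negative for some $s$, and by continuity it remains negative on a set of positive measure. Hence $\mathcal I[|\det K_{\boldsymbol\omega}|]>\mathcal I[\det K_{\boldsymbol\omega}]=e^{-\tau}\det(I+L)$, and Theorem 4.2 applies. ∎

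## 5 Examples

In both examples $\gamma\in(0,1]$ is arbitrary, and $\kappa=\int h^2$.

### 5.1 Two locations

We use the dynamics of [3, Section 5], with $N/2$ copies of each of the locations $0$ and $1$. Action $a\in\{0,1\}$ leads to location $a$ with probability $(1+\theta)/2$, where $0<\theta<1$, and the copy is chosen uniformly. Let
$$f(x,a,\mu)=(c_0+c_1x+c_2a)\,\bar\mu,\qquad\bar\mu=\mu(\{1\})-\tfrac12,\qquad\chi:=c_2+\gamma\theta c_1\ge0 .$$
Then $W_\nu(x,1)-W_\nu(x,0)=\chi\bar\nu$, and (2.4) becomes
$$\bar\nu=\theta\big(\mathbb P(\varepsilon_0-\varepsilon_1>\chi\bar\nu)-\tfrac12\big).$$
The right side is nonincreasing in $\bar\nu$, so $\bar\nu=0$ is the only equilibrium.

The measure $v_\omega\lambda$ moves mass $\theta$ from $0$ to $1$, so $L\equiv\theta\chi$ and $d\equiv\theta c_2$. With $\ell=\kappa\theta\chi$, we obtain $\det(I+zL)=1+z\ell$ and $\tau=\kappa\theta c_2$.

**MFG.** The gap condition holds with limiting probability $1/(1+\ell)$. Otherwise exactly one state randomizes. For instance, take $\theta=0.98$, $\gamma=0.5$, $c_1=5$, $c_2=0$ and Gaussian shocks. The probability is about $0.60$ for standard deviation $1$, and about $0.13$ for standard deviation $0.1$.

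**MFC.** If $c_2\le0$, the gap condition holds with limiting probability $e^\tau/(1+\ell)$. The number of randomizing states tends in law to the sum of independent Bernoulli$(\ell/(1+\ell))$ and Poisson$(-\tau)$ variables. If $c_1=0<c_2$, the expected number of pure solutions tends to $e^\ell/(1+\ell)>1$.

None of these limits involves the pure externality $c_0$. Take $c_1=c_2=0$. With high probability the McKean–Vlasov Bellman equation has a unique solution, it is pure, and $\bar\mu\to0$. The constant policy $a=0$ has $\bar\mu=-\theta/2$, which lowers $f$ by $c_0\theta/2+o(1)$ per step. From a uniform initial state, the expected shock per step is at most $\frac2N\sum_{i,a}|\varepsilon_{ia}|$ in absolute value, for any policy. For large $c_0$ the constant policy is therefore strictly better. On large state spaces, solving that equation does not by itself ensure social optimality.

### 5.2 An interaction of infinite rank

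Let $\mathcal X=(\mathbb R/\mathbb Z)^2$ with uniform $\lambda$. A state $(z,y)$ consists of a type and a location. For $a=\pm1$, let
$$p((z',y')|(z,y),a)=1+a\,g(y'-z),\qquad f=F(y,\mu)=\int\Theta(y-y')\,\mu(dz',dy').$$
Here $g$ and $\Theta$ are continuous, $\int g=0$, $|g|<1$, and the Fourier coefficients $\hat\Theta_n$ are nonnegative.

Equation (2.3) gives
$$W_\nu((z,y),a)=F(y,\nu)+\gamma a\int g(y'-z)F(y',\nu)\,dy'+\text{const}.$$
So $\pi_\nu$ is the same as in the average-cost game with coupling $\gamma F$. By Proposition B.1 the equilibrium is unique, and it equals $\lambda$. We find $v_\omega(z',y')=2g(y'-z)$, $d=0$, $\sigma=\kappa\lambda$, and
$$L(\omega,\omega')=4\gamma\sum_{n\in\mathbb Z}\hat\Theta_n|\hat g_n|^2e^{2\pi\mathrm in(z-z')} .$$
This kernel is positive semidefinite, so Assumption 3.6 holds. For both algorithms, the randomizing types converge to a rotation-invariant determinantal process on the circle. The gap condition holds with limiting probability
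$$\prod_{n\in\mathbb Z}\big(1+4\gamma\kappa\,\hat\Theta_n|\hat g_n|^2\big)^{-1}.$$

## 6 Conclusion

In large randomly perturbed models, the action gap condition can fail with a probability that does not vanish, and a Fredholm determinant gives that probability. Under the sign condition, the ties form a determinantal process. When $d\le0$, the MFC algorithm adds an independent Poisson process to it.

These results concern rest points, with $\phi\to\infty$ taken before $N\to\infty$. They do not address the stability assumptions of [3]. When the sign conditions fail, we obtain only expected numbers of solutions. Local couplings and limit games with several equilibria are not covered.

## A Law of large numbers for a frozen population

**Lemma A.1.** *For $\nu\in\mathcal P$ and $\beta>0$, there is $\rho>0$ such that $\mathbb P_\nu(\mathcal W(m,m_\nu)>\beta)\le e^{-\rho N}$ for large $N$.*

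*Proof.* Let $\hat m$ be the empirical measure of the points $(x_i,(\varepsilon_{ia})_a)$, and let $\hat m_\infty=\lambda\otimes h^{\otimes\mathcal A}$. Every Wasserstein neighborhood of $\hat m_\infty$ contains one defined by finitely many continuous functions of at most linear growth. Bernstein's inequality and $\lambda_N\to\lambda$ show that $\hat m$ lies outside such a neighborhood with exponentially small probability.

It remains to prove that $\hat m\to\hat m_\infty$ implies $m\to m_\nu$ along deterministic sequences. By (2.3) and equicontinuity, the table $\varepsilon_{ia}+W_\nu(x_i,a)$ solves the frozen Bellman equation up to a uniform $o(1)$. By contraction, it is within $o(1)$ of the exact solution.

The minimizer of $W_\nu(x,a)+\varepsilon_a$ is unique $\hat m_\infty$-almost surely. Hence $m\to m_\nu$ weakly. The bound $|\xi_i|\le\max_a|\varepsilon_{ia}|$ gives uniform integrability, and so convergence in $\mathcal W$. ∎

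## B Monotone games

**Proposition B.1.** *Suppose that Assumptions 2.1 and 2.2 hold, that $\gamma=1$, and that $p$ does not depend on $\mu$. Suppose also that $f=f_0(x,a)+F(x,\mu)$, with*
$$\int\big(F(\cdot,\mu)-F(\cdot,\mu')\big)\,d(\mu-\mu')\ge0\qquad\text{for all }\mu,\mu'\in\mathcal P.$$
*Then Assumptions 2.3 and 3.6 hold, and $d=0$.*

*Proof.* Uniqueness follows the argument of Lasry and Lions [13]. Let $\nu_1,\nu_2$ be equilibria, and let $a_l(x,\varepsilon)$ minimize $W_{\nu_l}(x,a)+\varepsilon_a$. Put
$$E_{ln}(x)=\mathbb E\big[W_{\nu_l}(x,a_n)+\varepsilon_{a_n}\big]-H(W_{\nu_l}(x,\cdot))\ge0,$$
so that $E_{ll}=0$. By (2.3) and the invariance of $\nu_n$,
$$\int E_{ln}\,d\nu_n=\int F(\cdot,\nu_l)\,d\nu_n+A_n-A'_l,$$
where $A_n$ depends only on $n$ and $A'_l$ only on $l$. Therefore
$$\int E_{12}\,d\nu_2+\int E_{21}\,d\nu_1=-\int\big(F(\cdot,\nu_1)-F(\cdot,\nu_2)\big)\,d(\nu_1-\nu_2)\le0 .$$
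Since $\nu_2\ge p_{\min}\lambda$, we get $a_1=a_2$ almost surely for $\lambda$-almost every $x$. The two policies then have the same invariant distribution, so $\nu_1=\nu_2$.

Next, $R_\omega=DF[v_\omega\lambda]$ does not depend on the action, so $d=0$. Let $P$ be the transition operator of $\pi^*$, and put $\bar U=\sum_c\pi^*(c|\cdot)U_{\omega'}(\cdot,c)$. Then $\bar U-P\bar U=DF[v_{\omega'}\lambda]+\text{const}$. Using (2.5) and $\int v_\omega\,d\lambda=0$, we obtain for $\omega=(x,a,b)$
$$\varrho(x)L(\omega,\omega')=\int\varrho(x)\big[p(\cdot|x,b)-p(\cdot|x,a)\big]\bar U\,d\lambda=\int v_\omega(\bar U-P\bar U)\,d\lambda=\int v_\omega\,DF[v_{\omega'}\lambda]\,d\lambda .$$
Since $\varrho\ge p_{\min}$, monotonicity implies $\int v\,DF[v\lambda]\,d\lambda\ge0$ for every bounded $v$ of mean zero. So $L_{\boldsymbol\omega}$ is a positive diagonal matrix times a matrix whose symmetric part is positive semidefinite. The real eigenvalues of the latter are nonnegative, and the others come in conjugate pairs. Hence $\det L_{\boldsymbol\omega}\ge0$. ∎
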